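# Unconditional Lower Bounds for Working-Set Methods with Exact Subproblems in Almost-Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of $x_1^{1+\varepsilon}+c^\top x$, with $\varepsilon\in(0,1]$, over a simple $d$-dimensional polytope by methods that keep $w$ constraints tight in each iteration. Subject to this, a method may jump to any feasible point that is no worse than its starting vertex. In particular, it may choose its working set with full foresight and solve the reduced subproblem globally. For polytopes with at most $\kappa d$ facets, where $\kappa\ge2$ is a fixed integer, we find a sharp threshold. If $w\le d/\kappa$, then $O(d)$ iterations suffice to reach a KKT point. If $w\ge(1/\kappa+\delta)d$ for a fixed $\delta>0$, then $2^{\Omega(d)}$ iterations are necessary in the worst case, even when all KKT points are global maximizers. With at most $d^3$ facets, keeping $\omega(\log^3d)$ constraints can already force super-polynomially many iterations.

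The lower bounds rest on an extended formulation of a parabola whose tight constraints spell out an error-correcting code. We also show that, for every fixed rational $\varepsilon\in(0,1]$, finding a vertex without a better neighbor is PLS-hard, even on combinatorial cubes.

## 1. Introduction

An active-set method has two handicaps: it chooses its moves from derivatives, and it changes its working set gradually. We show that the second handicap alone forces exponentially many iterations once the objective has one convex nonlinear term. For polytopes with linearly many facets, we also determine how fast the working set must change to avoid this.

We consider the almost-linear programs

$$\max\ f(x)=x_1^{1+\varepsilon}+c^\top x\quad\text{subject to}\quad x\in\mathcal P, \tag{LP$_\varepsilon$}$$

where $\varepsilon\in(0,1]$ and $\mathcal P\subseteq\{x\in\mathbb R^d:x_1>0\}$ is a polytope. Building on work of Disser and Mosis [4], Bach, Disser, Huiberts and Mosis [2] proved that the active-set method can need $2^d-1$ iterations to find a Karush–Kuhn–Tucker (KKT) point of such a program, under every pivot rule. Their polytope is a combinatorial cube whose vertices project bijectively onto points of a parabola. The objective initially decreases along every shortcut, so the method has to visit these points in order.

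However, the first and the last point span an edge of the projected polygon, and this edge lifts to the cube. *The starting vertex in [2] is therefore adjacent to the optimum.* Comparing objective values at neighboring vertices, a standard form of local search in convex maximization [9], solves the instance in one pivot. This raises the question that we answer here.

> Does an unconditional lower bound survive if the method solves its subproblems globally? If so, how many constraints must it release at once to escape?

For $\varepsilon=1$, computational hardness does not explain such a bound. Global optimization is NP-hard [17], but Kontogiannis, Pagourtzis and Panageas [15] recently showed that an exact local maximizer, and hence a KKT point, can be computed in polynomial time.

### Our results

A *$w$-run* is a sequence of feasible points, none worse than the first, in which consecutive points lie on at least $w$ common facets. We place no restriction on how the points are found.

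**Theorem 1.1 (Section 3.3).** *Fix an integer $\kappa\ge2$ and $\delta\in(0,1)$. For all sufficiently large $d$, there are a simple $d$-polytope $\mathcal P$ with at most $\kappa d$ facets and a vertex $x^0$ with the following property. For every $\varepsilon\in(0,1]$, there is a program (LP$_\varepsilon$) over $\mathcal P$ in which all KKT points are global maximizers, and every $w$-run from $x^0$ to a KKT point with $w\ge(1/\kappa+\delta)d$ has $2^{\Omega(d)}$ iterations.*

Thus, retaining any fixed positive fraction of the tight constraints takes exponentially many iterations on some polytopes with $O(d)$ facets. The case $w=d-1$ recovers the exponential bound of [2], with a smaller base. The constant $1/\kappa$ is best possible.

**Proposition 1.2 (Section 2).** *Let $f$ be convex and differentiable on a simple $d$-polytope with $m$ facets, and let $w\le d^2/m$. From every vertex, some $w$-run reaches a KKT point in fewer than $2m$ iterations.*

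For $\kappa=2$, the polytope in Theorem 1.1 is a combinatorial cube. On cubes, jumping to better vertices up to $(1/2-\delta)d$ pivots away thus takes exponentially many iterations in the worst case, while jumps of $\lceil d/2\rceil$ pivots allow linearly many. With more facets, much smaller working sets are already an obstacle.

**Theorem 1.3 (Section 3.3).** *For all sufficiently large $d$ and all integers $w$ with $\log^3d\le w<d$, there are a simple $d$-polytope $\mathcal P$ with at most $d^3$ facets and a vertex $x^0$ with the following property. For every $\varepsilon\in(0,1]$, there is a program (LP$_\varepsilon$) over $\mathcal P$ in which all KKT points are global maximizers, and every $w$-run from $x^0$ to a KKT point has $2^{\Omega(w/\log^2d)}$ iterations.*

Both constructions use the probabilistic method. For fixed rational $\varepsilon$, the instances have polynomial encoding length. For $\varepsilon=1$, the algorithm of [15] therefore solves them to global optimality in polynomial time.

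Our main tool is Theorem 3.4. It attaches a walk on a product of polygons, specified by a Boolean circuit, to an extended formulation of a parabola without changing the relevant part of the projection.

Finally, we consider the natural stopping condition for a method that compares objective values. Call a vertex *edge-optimal* if no adjacent vertex has a larger value.

**Theorem 1.4 (Section 4).** *For every fixed rational $\varepsilon\in(0,1]$, finding an edge-optimal vertex of (LP$_\varepsilon$) is PLS-hard, even if $\mathcal P$ is a combinatorial cube.*

For $\varepsilon=1$, local optimality is thus tractable in the Euclidean sense [15] and PLS-hard in the graph of the polytope.

### Further related work

Exponentially large planar projections go back to parametric linear programming [16] and deformed cubes [13]; see [1, 6]. Black and Xue [3] recently used them to construct polytopes on which all coherent monotone paths are exponentially long. We additionally need distant parts of the projection to have almost no facets in common.

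For single flips on the Boolean cube, there are quadratic functions on which all ascents from some point are exponentially long [11, 18]. These functions have many nonlinear variables, and the results do not concern KKT points. Long paths that keep their distance from themselves are known as circuit codes [12], and related paths have been used to slow down local search [8]. Our walks follow the same idea. Proposition 1.2 is an application of the Johnson bound for constant-weight codes [10].

Our circuit simulation uses two known devices. We represent bits at a scale that vanishes wherever they change, as do Kolman, Koreček and Tiwary [14]. We also give successive gates geometrically decreasing weights, as in [5]. General piecewise linear circuits can be expressed as differences of two linear programs [7]. Here we need a single linear program with a prescribed value function.

## 2. Active-set and working-set methods

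Let $f$ be convex and differentiable on a simple $d$-polytope $\mathcal P$. A point $x$ is a KKT point if and only if it maximizes $y\mapsto\nabla f(x)^\top y$ over $\mathcal P$. By convexity, every edge-optimal vertex is a KKT point. We write $a^+=\max\{a,0\}$ and $a^-=(-a)^+$. Logarithms are binary.

**Definition 2.1.** For an integer $w\ge0$, a *$w$-run with $T$ iterations* is a sequence $x^0,\dots,x^T\in\mathcal P$ such that, for all $i\ge1$, we have $f(x^i)\ge f(x^0)$ and at least $w$ facets contain both $x^{i-1}$ and $x^i$.

**The active-set method** of [2, 4], started at a vertex, traverses improving edges. It produces a $(d-1)$-run. A method that jumps to a better vertex at most $r$ pivots away produces a $(d-r)$-run.

**A working-set method with exact subproblems** selects at least $w$ tight constraints and moves to a global maximizer on the face that they define. It produces a $w$-run. Definition 2.1 also covers inexact subproblems and decreasing steps, provided that the value never falls below the initial one. We count iterations only and disregard their cost.

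*Proof of Proposition 1.2.* Move to a best vertex among those that share at least $w$ facets with the current one, and stop if none is strictly better. Since $w\le d^2/m<d$, the final vertex is edge-optimal and hence a KKT point.

Let $I_i\subseteq\{1,\dots,m\}$ index the $d$ facets at the $i$-th iterate. For $j\ge i+2$, the $j$-th iterate is better than the $(i+1)$-st, so $|I_i\cap I_j|<w\le d^2/m$. The vectors $\mathbf 1_{I_i}-\frac dm\mathbf 1$ with $i$ even therefore have pairwise negative inner products. They lie in a space of dimension $m-1$, so there are at most $m$ of them. Hence $T<2m$. ∎

As in [2], we treat general exponents by approximating a quadratic near $x_1=1$.

**Lemma 2.2.** *For $\varepsilon\in(0,1]$ and $\eta>0$, let*

$$g_\eta(\xi)=\frac{(1+\eta\xi)^{1+\varepsilon}-1-(1+\varepsilon)\eta\xi}{\varepsilon(1+\varepsilon)\eta^2}.$$

*For $\xi\ge0$, we have $|g_\eta'(\xi)-\xi|\le\eta\xi^2/2$ and $|g_\eta(\xi)-\xi^2/2|\le\eta\xi^3/6$. Let $X,Y$ be affine functions on a polytope, with $X$ nonnegative and nonconstant. After an affine change of coordinates independent of $\varepsilon$, the function $g_\eta(X)-Y$ has the form in (LP$_\varepsilon$), up to a positive factor and an additive constant.*

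*Proof.* We have $g_\eta(0)=g_\eta'(0)=0$ and $g_\eta''(\xi)=(1+\eta\xi)^{\varepsilon-1}\in[1-\eta\xi,1]$. Integration gives the estimates. For the last claim, take $1+\eta X$ as the first coordinate. ∎

## 3. An unconditional exponential lower bound for working-set methods

For affine functions $X,Y$ on a polytope, let $h(\mu)=\max_x(\mu X(x)-Y(x))$ be their *value function*. The *gap* of a feasible point $x$ at the parameter $\mu$ is

$$G(\mu,x)=h(\mu)-\mu X(x)+Y(x)\ge0 .$$

For $\mu=X(x)$, we obtain

$$\tfrac12X(x)^2-Y(x)=\bigl(h(\mu)-\tfrac12\mu^2\bigr)-G(\mu,x). \tag{1}$$

We will make $h(\mu)-\mu^2/2$ strictly increasing on a long interval, which rules out premature KKT points. We will also make its total increase tiny. By (1), every point of a run then has a tiny gap.

It remains to ensure that points with tiny gaps at distant parameters share few facets. The difficulty is that a change of optimal basis normally creates a breakpoint of $h$, and uncontrolled breakpoints destroy the first two properties. Section 3.1 constructs gates that leave $h$ unchanged, Section 3.2 gives $h$ the required shape, and Section 3.3 chooses the tight constraints.

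### 3.1. An extended parabola that carries a walk

If $\alpha<\alpha'$ are affine functions on a polytope $\mathcal R$, then $\{(x,y):x\in\mathcal R,\ \alpha(x)\le y\le\alpha'(x)\}$ is combinatorially equivalent to $\mathcal R\times[0,1]$, and its two new facets are disjoint (cf. [1]). We call the result of $D$ such steps a *$D$-fold prism* over $\mathcal R$.

We start from the Klee–Minty cube $\mathcal K_r\subseteq\mathbb R^r$ given by

$$z_i\ge0,\qquad \bar z_i:=2^{i+1}-1-z_i-2\sum_{j<i}z_j\ge0\qquad(0\le i<r).$$

The next lemma shows that $\mathcal K_r$ is an $r$-fold prism over a point, and that this survives small perturbations.

**Lemma 3.1.** *Replace the constraints by $z_i\ge\xi_i$ and $\bar z_i\ge\bar\xi_i$, where $\sum_i(|\xi_i|+|\bar\xi_i|)\le1/8$. If $z_0,\dots,z_{i-1}$ satisfy their constraints, then those of $z_i$ define an interval of positive length. Every feasible point satisfies $-1/8\le\sum_iz_i\le2^r$.*

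*Proof.* Let $Z_i=\sum_{j\le i}z_j$. The constraints up to index $i$ give $Z_i\ge\sum_{j\le i}\xi_j$ and

$$Z_i=2^{i+1}-1-\bar z_i-Z_{i-1}\le2^{i+1}-7/8 .$$

The interval for $z_i$ thus has length $2^{i+1}-1-2Z_{i-1}-\xi_i-\bar\xi_i\ge5/8$. ∎

The value function of $\mathcal K_r$ can have any set of breakpoints that arises by repeated reflection. Let $b_0,\dots,b_{r-1}\in\mathbb R$ and define

$$S_{-1}=\emptyset,\qquad S_i=S_{i-1}\cup\{b_i\}\cup(2b_i-S_{i-1}).$$

We assume that $b_i$ exceeds all elements of $S_{i-1}$. For a parameter $\nu\in\mathbb R$, put

$$\tau_{r-1}=\nu,\qquad\rho_i=\tau_i-b_i,\qquad\tau_{i-1}=\tau_i-2\rho_i^+=b_i-|\rho_i| .$$

**Lemma 3.2.** *For all $\nu\in\mathbb R$ and $z\in\mathbb R^r$,*

$$\sum_{a\in S_{r-1}}(\nu-a)^+-\sum_i(\nu-b_i)z_i=\sum_i\bigl(\rho_i^+\bar z_i+\rho_i^-z_i\bigr).$$

*In particular, the functions $\sum_iz_i$ and $\sum_ib_iz_i$ on $\mathcal K_r$ have the value function $\sum_{a\in S_{r-1}}(\nu-a)^+$.*

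*Proof.* The coefficient of $z_i$ on the right is $-\rho_i-2\sum_{j>i}\rho_j^+=b_i-\nu$, as on the left. For the constant terms, it suffices to show that $H_i(\nu)=\sum_{a\in S_i}(\nu-a)^+$ satisfies

$$H_i(\tau_i)=H_{i-1}(\tau_{i-1})+(2^{i+1}-1)\rho_i^+ .$$

If $\rho_i\le0$, then $\tau_{i-1}=\tau_i$ and the new breakpoints contribute nothing. Otherwise, $b_i$ contributes $\rho_i$, and each of the $2^i-1$ pairs $\{a,2b_i-a\}$ with $a\in S_{i-1}$ contributes

$$(\tau_i-a)+(a-\tau_{i-1})^+=2\rho_i+(\tau_{i-1}-a)^+ .$$

This proves the identity. Its right-hand side is nonnegative on $\mathcal K_r$ and vanishes at a vertex chosen according to the signs of the $\rho_i$. ∎

For $q\ge4$, let $\mathcal R_q=\operatorname{conv}\{(j,j^2):j=0,\dots,q-1\}$. We call $(j,j^2)$ *vertex $j$*, so that the edges join vertices that are consecutive modulo $q$. A point of $\mathcal R_q^N$ is written $p=(p_1,\dots,p_N)$ with $p_i=(p_{i,1},p_{i,2})$.

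**Definition 3.3.** Let $L\ge8$ be a power of two. A *walk* is a sequence $\Gamma(0),\dots,\Gamma(L)\in\{0,\dots,q-1\}^N$ with $\|\Gamma(n+1)-\Gamma(n)\|_\infty\le1$. It has *complexity at most $s$* if $s\ge\log L$ and $\Gamma(n)=A\beta(n)$, where $A\in\{0,\dots,q\}^{N\times s}$ is a fixed matrix and $\beta(n)\in\{0,1\}^s$ is computed from the binary digits of $n$ by a circuit with at most $s$ NAND gates.

The matrix $A$ allows $N$ to be much larger than $s$. To step $n$ of a walk we associate the affine function

$$\pi_n(p)=\sum_{i=1}^N\Bigl(p_{i,2}-\bigl(\Gamma_i(n)+\Gamma_i(n+1)\bigr)p_{i,1}+\Gamma_i(n)\Gamma_i(n+1)\Bigr).$$

At vertex $j$, the $i$-th summand equals $(j-\Gamma_i(n))(j-\Gamma_i(n+1))$. It is therefore nonnegative on $\mathcal R_q$. It is at least $1$ on every edge that has neither $\Gamma_i(n)$ nor $\Gamma_i(n+1)$ as an endpoint.

**Theorem 3.4.** *For every walk of complexity at most $s$, there are an $O(s)$-fold prism $\mathcal Q$ over $\mathcal R_q^N$, affine functions $X,Y$ with $|X|\le L$ on $\mathcal Q$, and a number $\gamma\in(0,1)$ with $\log(1/\gamma)=O(s+\log(Nq))$ such that, for all $\mu\in[0,L-1]$:*

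*(i) the value function equals $H(\mu):=\sum_{j=1}^{L-1}(\mu-j)^+$;*

*(ii) if $x\in\mathcal Q$ lies over $p\in\mathcal R_q^N$ and $n$ is an integer with $|\mu-n|\le1/2$, then $G(\mu,x)\ge\gamma\,\pi_n(p)$.*

The function $H$ is the value function of the points $(t,t(t+1)/2)$ for $t=0,\dots,L-1$. Thus (i) says that the projection of $\mathcal Q$ follows the same parabola for every walk.

*Proof.* We build a system of constraints $\sigma_\lambda\ge0$, each with a nonnegative *multiplier* $\lambda=\lambda(\mu)$. We index constraints by their multipliers. Other functions of $\mu\in[0,L-1]$ will be written as linear combinations of the constant $1$ and of multipliers introduced earlier. The *cost* of such an expression is the sum of the absolute values of its coefficients.

*Counters.* Take two copies of $\mathcal K_r$ with $r=\log L$ and $b_i=2^i$, so that $S_{r-1}=\{1,\dots,L-1\}$. Copy $a\in\{0,1\}$ receives the parameter $\nu=\mu+a$. Its constraints $\bar z_i\ge0$ and $z_i\ge0$ have the multipliers $\rho_i^+$ and $\rho_i^-$. Let $X_a$ be its coordinate sum, and put $X=(X_0+X_1-1)/2$. Since $H(\mu+1)=H(\mu)+\mu$ on $[0,L-1]$, adding the two identities of Lemma 3.2 gives

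$$2\bigl(H(\mu)-\mu X+Y_0\bigr)=\sum_{\lambda\text{ of a counter}}\lambda\,\sigma_\lambda \tag{2}$$

for an affine function $Y_0$.

Fix one counter. By induction, $\tau_i=\operatorname{dist}(\nu,2^{i+2}\mathbb Z)$. We use

$$\tau:=\tau_{-1}=\operatorname{dist}(\nu,2\mathbb Z)=1-\rho_0^+-\rho_0^-,$$

which has cost $3$. For $i\ge1$, the number $|\rho_i|$ is the distance from $\nu$ to the odd multiples of $2^i$, so $|\rho_i|\ge\tau$.

Whenever $\tau>0$, there is a unique integer $n$ such that $n+a$ is odd and $|\mu-n|<1$, and then $\tau=1-|\mu-n|$. For $i\ge1$, we have $\rho_i>0$ exactly if the binary digits $i$ and $i+1$ of $n+a$ differ. These signs form a Gray code, from which $O(r)$ Boolean gates recover $n$. The *signal* of a quantity $\xi$ that depends on $n$ is the function $\tau\xi$, understood to be zero where $\tau=0$.

*Gates.* Let $u,v$ be functions with $|v|\le|u|$ such that $u$, $v$ and $|u|$ have already been expressed. The *gate* $(u,v)$ introduces two variables $y,y'$. It has the constraints $1\mp y\ge0$ with multipliers $(u+v)^\pm$ and the constraints $1\mp y'\ge0$ with multipliers $(u-v)^\pm$. Since $|u+v|+|u-v|=2|u|$, these four constraints satisfy

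$$\sum_{\lambda\text{ of the gate}}\lambda\,\sigma_\lambda=2|u|-u\,(y+y')-v\,(y-y'). \tag{3}$$

The right-hand side involves only earlier multipliers, which will let us cancel it. The new multipliers nevertheless express a new function, the *output*

$$\tfrac12\bigl((u+v)^+-(u-v)^+\bigr).$$

It has cost $1$, and it equals $v$ where $u>0$ and zero elsewhere.

*Evaluating the circuit.* For $i\ge1$, the gate $(\rho_i,\tau)$ outputs the signal of the $i$-th Gray bit. For a bit $\beta$ and a quantity $\xi\in[0,1]$, the gate $(2\tau\beta-\tau,\ \tau\xi)$ has $|u|=\tau$ and outputs the signal of $\beta\xi$. When $\xi$ is a bit, subtracting this output from $\tau$ implements NAND.

With $O(s)$ gates, we thus obtain the signals of all entries of $\beta(n)$ and $\beta(n+1)$, each at cost at most $4$. The numbers

$$\xi_l=\frac{(A^\top A\,\beta(n+1))_l}{sNq^2}\in[0,1]\qquad(1\le l\le s)$$

then also have signals of cost at most $4$. Another $s$ gates give the signals of $\beta_l(n)\xi_l$, and hence the signal of

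$$\Gamma(n)^\top\Gamma(n+1)=sNq^2\sum_l\beta_l(n)\xi_l .$$

We have now expressed $\tau\pi_n(p)$ with coefficients that are affine in $p$. For $p\in\mathcal R_q^N$, the cost is at most $(3+8s+s^2)Nq^2\le12s^2Nq^2$.

Do this for both counters, and number all gates $1,\dots,J$ in order of creation, where $J=O(s)$. Let $E_j$ be the right-hand side of (3) for gate $j$. The two counters cover the two parities of $n$, so we have also expressed

$$E_{J+1}:=\frac1{s^2Nq^2}\sum_{n=0}^{L-1}(1-|\mu-n|)^+\,\pi_n(p).$$

For $1\le j\le J+1$, we can therefore write

$$E_j=e_j+\sum_\lambda\lambda\,e_{j,\lambda},$$

where $\lambda$ ranges over the multipliers of the counters and of the gates before $j$. The coefficients $e_j$ and $e_{j,\lambda}$ do not depend on $\mu$. They are affine in the variables of gate $j$, or in $p$ if $j=J+1$.

In every gate, the costs of $|u|$, $u$ and $v$ are at most $3$, $11$ and $4$. Consequently,

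$$\sum_\lambda|e_{j,\lambda}|\le100 \tag{4}$$

whenever the variables of gate $j$ lie in $[-2,2]$, or $p\in\mathcal R_q^N$ if $j=J+1$.

*The polytope.* Let $\omega_j=1000^{-j}$. Put $\omega_\lambda=\omega_j$ for the multipliers of gate $j$, and $\omega_\lambda=1$ for those of the counters. Define $\mathcal Q$ by $p\in\mathcal R_q^N$ and

$$\tilde\sigma_\lambda:=\sigma_\lambda-\omega_\lambda^{-1}\sum_j\omega_je_{j,\lambda}\ge0\qquad\text{for all }\lambda .$$

To see that $\mathcal Q$ is a prism, start with $p$ and add the variables of the gates in the order $J,\dots,1$. The constraints of a gate are perturbed only by variables that are already present. By induction and (4), each perturbation has absolute value at most $100/999<1/8$. Every new variable thus ranges over an interval of positive length inside $[-2,2]$.

The perturbations of the counter constraints have total absolute value below $1/8$ as well, so Lemma 3.1 applies. Hence $\mathcal Q$ is a $(2J+2r)$-fold prism over $\mathcal R_q^N$, and $|X|\le L$.

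*The value function.* Put $Y=Y_0+\frac12\sum_{j=1}^{J+1}\omega_je_j$. By (2) and (3),

$$\sum_\lambda\omega_\lambda\lambda\,\tilde\sigma_\lambda=2\bigl(H(\mu)-\mu X+Y_0\bigr)+\sum_{j=1}^J\omega_jE_j-\sum_{j=1}^{J+1}\omega_j(E_j-e_j).$$

The terms $E_1,\dots,E_J$ cancel, and we obtain

$$2\bigl(H(\mu)-\mu X+Y\bigr)=\sum_\lambda\omega_\lambda\lambda\,\tilde\sigma_\lambda+\omega_{J+1}E_{J+1}. \tag{5}$$

All terms on the right are nonnegative on $\mathcal Q$. For $\mu\in[n,n+1]$, the function $E_{J+1}$ vanishes at the vertex $\Gamma(n+1)$ of $\mathcal R_q^N$. Of the two constraints of any other variable, at most one has a positive multiplier. Since $\mathcal Q$ is a prism, some vertex over $\Gamma(n+1)$ makes all these constraints tight. The right-hand side of (5) vanishes there, which proves (i). Keeping only its last term proves (ii) with $\gamma=\omega_{J+1}/(4s^2Nq^2)$. ∎

### 3.2. Confining runs to the walk

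The penalty $\gamma$ for leaving the walk is exponentially small, and the total gain in objective value has to be smaller still. We scale the value function of $\mathcal Q$ by a small factor $\Delta$ and supply the missing curvature with a much finer parabola, which has a hole after every integer. The penalty then has order $\Delta\gamma$, while each step of the walk gains only $O(\Delta^2)$.

**Theorem 3.5.** *There is an absolute constant $C$ with the following property. Let $\Gamma$ be a walk of complexity at most $s$, let $M=L/2$, and let $D\ge C(s+\log(Nq))$ be an integer. There are a polytope $\mathcal P$, affinely isomorphic to a $D$-fold prism over $\mathcal R_q^N$, a map $n:\mathcal P\to\{1,\dots,M+2\}$, and a vertex $x^0$ with $n(x^0)=1$ such that, for every $\varepsilon\in(0,1]$, some program (LP$_\varepsilon$) over $\mathcal P$ satisfies the following.*

*(i) Every KKT point $x$ is a global maximizer and has $n(x)=M+1$.*

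*(ii) If $x$ lies over $p$ and $f(x)\ge f(x^0)$, then every edge of $\mathcal R_q$ that contains $p_i$ has $\Gamma_i(n(x))$ or $\Gamma_i(n(x)+1)$ as an endpoint.*

*Proof.* Take $\mathcal Q,X,Y,\gamma$ from Theorem 3.4, and set

$$\Delta=\frac\gamma{4L},\qquad r=\lceil2\log(1/\Delta)\rceil,\qquad\theta=\frac{1-\Delta}{2^r}\le\Delta^2 .$$

Apply Lemma 3.2 to $\mathcal K=\mathcal K_{r+\log M}$ with

$$b_i=1+\Delta+2^i\theta\quad(0\le i<r),\qquad b_{r+i}=1+2^i+\Delta/2\quad(0\le i<\log M).$$

The first $r$ reflections produce the points $1+\Delta+i\theta$ with $0<i<2^r$. For an integer $j'$, the reflection at $j'+\Delta/2$ maps $j+\Delta+i\theta$ to $(2j'-j-1)+\Delta+(2^r-i)\theta$. The final set of breakpoints is therefore

$$S=\{j+\Delta+i\theta:1\le j\le M,\ 0<i<2^r\}\cup\{j+\Delta/2:2\le j\le M\}.$$

Let $\mathcal P$ be the product of $\mathcal Q$, $\mathcal K$, and as many segments as are needed to obtain a $D$-fold prism. With $z$ denoting the coordinates of $\mathcal K$, define

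$$\hat X=1+3\theta+\Delta X+\theta\sum_iz_i,\qquad\hat Y=\Delta Y+\theta\sum_ib_iz_i .$$

Then $3/4\le\hat X\le M+2$ on $\mathcal P$. Let $n(x)$ be an integer nearest to $\hat X(x)$. On $[0,L-1]$, the value function of $\hat X,\hat Y$ is

$$h(\mu)=(1+3\theta)\mu+\Delta\sum_{j=1}^{L-1}(\mu-j)^++\theta\sum_{a\in S}(\mu-a)^+ .$$

The corresponding gap $\hat G$ is at least $\Delta$ times the gap in $\mathcal Q$.

We use the objective $F=g_\eta(\hat X)-\hat Y$ with $\eta=\theta/L^3$. By Lemma 2.2, it is equivalent to an objective $f$ of the required form, and both approximation errors in that lemma are at most $\theta$ on $[0,L]$.

*The slope of the value function.* Let $\Phi(\mu)=h(\mu)-\mu^2/2$. We estimate $\Phi'$ away from the breakpoints. On $(0,1)$, we have $\Phi'>3\theta$.

Next let $\mu=j+t$ with $1\le j\le M$ and $0<t<1$. Pretend for the moment that $1+\Delta/2$ also belongs to $S$. The jumps of $h'$ in $[j,j+t]$ then add up to

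$$\phi(t)=\begin{cases}\Delta&\text{if }t<\Delta/2,\\ \Delta+\theta&\text{if }\Delta/2<t<\Delta,\\ \Delta+(i+1)\theta&\text{if }\Delta+i\theta<t<\Delta+(i+1)\theta,\quad 0\le i<2^r.\end{cases}$$

In particular, the jumps in $[j,j+1)$ add up to $1$, so we would have $\Phi'(j+t)=3\theta+\phi(t)-t$. Removing the fictitious breakpoint lowers this by at most $\theta$. Hence

$$2\theta<\Phi'(j+t)\le\begin{cases}4\theta+\Delta&\text{if }t<\Delta,\\4\theta&\text{if }t>\Delta.\end{cases} \tag{6}$$

On the interval $I=(M+1,M+2)$, the function $h$ is affine with slope $\mu^*=M+1+\Delta+2\theta\in I$. Beyond $I$, only the jumps of size $\Delta$ remain, so $\Phi'\le2\Delta+2\theta-1<-1/2$. Thus $\Phi$ is maximal at $\mu^*$, and

$$\Phi(\mu^*)-\Phi(1)\le M(4\theta+\Delta^2)+\tfrac12(\Delta+2\theta)^2\le(5M+2)\Delta^2 . \tag{7}$$

*Proof of (i).* A KKT point $x$ maximizes $\mu\hat X-\hat Y$ for $\mu=g_\eta'(\hat X(x))\in(0,L-1)$. Hence $\hat X(x)$ is a subgradient of $h$ at $\mu$, and $|\hat X(x)-\mu|\le\theta$. By the estimates above, every subgradient at a parameter outside $I$ differs from that parameter by at least $2\theta$. So $\mu\in I$.

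As $h$ is affine on $I$, all KKT points have $\hat X=\mu^*$ and the same value of $\hat Y$. They all have $n(x)=M+1$ and the same objective value. This value is optimal, because global maximizers are KKT points.

*Proof of (ii).* Let $x^0$ be a vertex that maximizes $\frac12\hat X-\hat Y$. Since $h(\mu)=(1+3\theta)\mu$ on $[0,1]$, we have $\hat X(x^0)=1+3\theta$ and $\hat Y(x^0)=0$. Thus $n(x^0)=1$ and

$$F(x^0)\ge\tfrac12(1+3\theta)^2-\theta\ge\Phi(1)-\theta .$$

Suppose that $F(x)\ge F(x^0)$, and let $\mu=\hat X(x)$. By (1) and (7),

$$\hat G(\mu,x)\le\Phi(\mu)-F(x)+\theta\le(5M+4)\Delta^2\le3L\Delta^2<\Delta\gamma .$$

Theorem 3.4(ii) gives $\pi_{n(x)}(p)<1$. All summands of $\pi_{n(x)}(p)$ are nonnegative, so each is less than $1$, which proves (ii). ∎

For fixed rational $\varepsilon$, all coefficients in this construction have encoding length polynomial in $s+\log(Nq)$.

### 3.3. Working-set methods on an encoded counter

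We now choose a walk that counts, while storing the count redundantly.

Let $\ell$, $U$ and $B\ge4$ be powers of two, and consider a code $\mathcal C:\{0,\dots,2^k-1\}\to\{0,\dots,U-1\}^\ell$ with $k\ge2$. We maintain $B$ *registers* of $\ell$ entries each. In *round $t$*, we change all registers from $\mathcal C(t)$ to $\mathcal C(t+1)$, where $\mathcal C(2^k):=\mathcal C(0)$. We proceed register by register and entry by entry. Each entry receives $U$ time steps, in which it moves by one unit per step until it reaches its new value.

This defines vectors $v(0),\dots,v(L)\in\mathbb Z^{B\ell}$ with $L=2^kB\ell U$. The binary digits of $n$ specify the round, the moving entry, and the number of steps that this entry has received. We can compare the index of the moving entry with all possible indices using $O(B\ell)$ gates in total. If $\mathcal C$ has a circuit of size $s_0$, then the digits of $v(n)$ therefore have a circuit of size

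$$s=O(s_0+k+B\ell\log U). \tag{8}$$

Our walks have the form $\Gamma(n)=Wv(n)$ for a $0/1$ matrix $W$ with $N$ rows. Each step changes at most one entry of $v$, by one unit, so $\|\Gamma(n+1)-\Gamma(n)\|_\infty\le1$. In both applications, $U\le2q$ and all entries of $\Gamma$ are below $q$. Hence $\Gamma$ is a walk of complexity at most $s$.

Step $n$ belongs to round $t=\lfloor n/(B\ell U)\rfloor$ and works on one register. Every other register holds the same codeword, $\mathcal C(t)$ or $\mathcal C(t+1)$, at times $n$ and $n+1$. Call $n,n'\le M+2$ *distant* if their rounds differ by at least two. In that case, *at least $B-2$ registers are idle in both steps and hold codewords of different messages at times $n$ and $n'$.*

Apply Theorem 3.5 to such a walk. The resulting polytope is simple, has dimension $D+2N$, and has $2D+qN$ facets. Besides the $2D$ prism facets, there are the *polygon facets*, on which some $p_i$ lies on a given edge of $\mathcal R_q$. A point lies on at most $D$ prism facets and on at most two facets of each polygon.

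The step $n(x^0)$ belongs to round $0$, and the step of every KKT point belongs to round $2^{k-1}$. Every $w$-run from $x^0$ to a KKT point therefore has at least $2^{k-1}$ iterations, provided that the following holds.

> $(\ast)$ If $f(x),f(x')\ge f(x^0)$ and $n(x),n(x')$ are distant, then $x$ and $x'$ lie on fewer than $w$ common facets.

Let $\chi(j,j')$ be the number of edges of $\mathcal R_q$ that contain both vertex $j$ and vertex $j'$. Its mean over independent uniform $j,j'$ is $4/q$.

**Lemma 3.6.** *Fix $q\ge4$ and $\delta>0$. For every $k$, there is a code $\mathcal C:\{0,\dots,2^k-1\}\to\{0,\dots,q-1\}^\ell$, with $\ell=O(k)$ a power of two and with a circuit of size $O(k)$, such that*

$$\sum_{i=1}^\ell\chi\bigl(\mathcal C_i(t),\mathcal C_i(t')\bigr)\le(4/q+\delta)\ell\qquad\text{for all }t\ne t'.$$

*Proof.* By a theorem of Spielman [19], there is a constant $\delta_0>0$ such that, for every $k$, some circuit of size $O(k)$ encodes $k$-bit messages by binary words that pairwise differ in at least a $\delta_0$-fraction of their positions. Choose a constant $r$ with $2(1-\delta_0)^r\le\delta/2$.

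Independently for each $i$, sample $r$ positions of this encoding uniformly with replacement. Let $\mathcal C_i$ be a uniformly random function of these $r$ bits with values in $\{0,\dots,q-1\}$. Each $\mathcal C_i$ needs $O(1)$ further gates.

For $t\ne t'$, the sampled bits all agree with probability at most $(1-\delta_0)^r$. Otherwise, $\mathcal C_i(t)$ and $\mathcal C_i(t')$ are independent and uniform. Each summand thus lies in $[0,2]$ and has mean at most $4/q+\delta/2$. By Hoeffding's inequality, the claimed bound fails with probability at most $e^{-\ell\delta^2/8}$. For $\ell\ge12k/\delta^2$, this is less than $4^{-k}$, and a union bound completes the proof. ∎

*Proof of Theorem 1.1.* Let $q=2\kappa$. Let $U$ and $B$ be the smallest powers of two with $U\ge q$ and $B\ge8/\delta$. Put $k=\lfloor\alpha d\rfloor$ for a small constant $\alpha>0$, and take the code of Lemma 3.6 with $\delta/2$ in place of $\delta$. Let $W$ repeat every register entry $R$ times, so that $N=RB\ell$.

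By (8), we have $s=O(k)$. For $N\le d$ and large $d$, Theorem 3.5 therefore applies to every $D\ge C_1k$, where $C_1$ depends only on $\kappa$ and $\delta$. Choose $\alpha$ such that $C_1k+2B\ell\le\delta d/4$. Let $R$ be maximal with $2N\le d-C_1k$, and put $D=d-2N\le\delta d/4$. The polytope has dimension $d$ and $2D+2\kappa N\le\kappa d$ facets.

Let $x,x'$ be as in $(\ast)$. The registers that are not idle in both steps, of which there are at most two, account for at most $4R\ell=4N/B\le\delta d/4$ common facets. By Theorem 3.5(ii) and Lemma 3.6, the other registers account for at most

$$(4/q+\delta/2)N\le d/\kappa+\delta d/4 .$$

Including the prism facets, the total is at most $d/\kappa+3\delta d/4<w$. Hence $(\ast)$ holds, and every $w$-run from $x^0$ to a KKT point has at least $2^{k-1}=2^{\Omega(d)}$ iterations. ∎

*Proof of Theorem 1.3.* Put $k=\lfloor\alpha w/\log^2d\rfloor$ for a small absolute constant $\alpha>0$. Let $B=4$, let $U$ be the smallest power of two with $U\ge7d$, and let $q=4kU$. For every binary digit $t_l$ of $t$, the codeword $\mathcal C(t)$ contains the entries

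$$t_l,\ 2t_l,\ 4t_l,\ \dots,\ (U/2)\,t_l .$$

We pad it with zeros to a length $\ell=O(k\log d)$ that is a power of two. The entries of $v(n)$ always sum to less than $q$, and (8) gives $s=O(k\log^2d)$.

Choose $D\in\{\lfloor w/2\rfloor-1,\lfloor w/2\rfloor\}$ such that $N=(d-D)/2$ is an integer. For small $\alpha$ and large $d$, Theorem 3.5 applies to every choice of $W$. The number of facets is $2D+qN=O(kd^2)\le d^3$.

Choose the entries of $W$ independently and uniformly from $\{0,1\}$. For distant $n,n'$, say that row $i$ *collides* if $\Gamma_i(n)-\Gamma_i(n')$ is congruent modulo $q$ to one of $-3,\dots,3$. By Theorem 3.5(ii), only colliding rows can contribute common polygon facets in $(\ast)$.

Some register holds codewords of different messages at times $n$ and $n'$. Fix a digit in which these messages differ. Up to sign, the entries of this digit contribute a uniform element of $\{0,\dots,U-1\}$ to $\Gamma_i(n)-\Gamma_i(n')$, independently of the other entries. So the rows collide independently, each with probability at most $7/U\le1/d$.

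The probability that at least $w/4$ rows collide is thus at most $(N/d)^{\lceil w/4\rceil}\le2^{-w/4}$. There are at most $L^2=2^{2k+O(\log d)}<2^{w/4}$ distant pairs. Hence, for some $W$, every distant pair has fewer than $w/4$ colliding rows. For this $W$, the points in $(\ast)$ lie on fewer than $D+2\cdot w/4\le w$ common facets. Every $w$-run from $x^0$ to a KKT point therefore has at least $2^{k-1}=2^{\Omega(w/\log^2d)}$ iterations. ∎

## 4. Hardness of finding an edge-optimal vertex

If all vertices of a cube project onto a parabola $Y=X^2$, then $X^2-Y$ vanishes at each of them. We show that a small perturbation of the facets makes these values imitate an arbitrary quadratic form.

**Theorem 4.1.** *Fix a rational $\varepsilon\in(0,1]$. Given $Q\in\mathbb Z^{d\times d}$, one can construct in polynomial time a program (LP$_\varepsilon$) over a combinatorial $d$-cube, and numbers $\alpha>0$ and $\alpha'$, such that the vertex $x(u)$ corresponding to $u\in\{0,1\}^d$ satisfies*

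$$\bigl|\alpha f(x(u))+\alpha'-u^\top Qu\bigr|<\tfrac12 .$$

*Proof.* Let $K=3+\sum_{i,j}|Q_{ij}|$ and $\zeta=1/(24K^2)$. Consider the constraints

$$z_i\ge0,\qquad\bar z_i:=1-z_i-2\sum_{j>i}\zeta^{j-i}z_j+\zeta^{2d+1-2i}(Qz)_i\ge0\qquad(1\le i\le d).$$

We have $z+\bar z=\mathbf 1+Ez$ for a matrix $E$ whose absolute row sums are at most $\rho:=K\zeta=1/(24K)$. A feasible point satisfies $\|z\|_\infty\le1+\rho\|z\|_\infty$, and so $\|z\|_\infty\le2$. Thus $z_i+\bar z_i\ge1-2\rho>0$, and every vertex makes exactly one constraint of each pair tight.

Conversely, let $u\in\{0,1\}^d$. The system $z=\operatorname{diag}(u)(\mathbf 1+Ez)$ has a unique solution $z(u)$, which satisfies $\|z(u)\|_\infty\le2$ and $\|z(u)-u\|_\infty\le2\rho$. At this point, one of $z_i,\bar z_i$ vanishes and their sum is positive, so it is feasible. The polytope is therefore a combinatorial cube with vertices $z(u)$.

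Put $X=\sum_i\zeta^iz_i\in[0,1]$ and $Y=\sum_i\zeta^{2i}z_i$. Expanding gives

$$\sum_i\zeta^{2i}z_i\bar z_i=Y-X^2+\zeta^{2d+1}z^\top Qz .$$

The left-hand side vanishes at every vertex, so $X^2-Y=\zeta^{2d+1}z^\top Qz$ there. Moreover,

$$|z(u)^\top Qz(u)-u^\top Qu|\le3K\|z(u)-u\|_\infty\le6K\rho=\tfrac14 .$$

For $\eta=\zeta^{2d+1}/2$, Lemma 2.2 gives $|2g_\eta(X)-X^2|\le\zeta^{2d+1}/6$. At $z(u)$, the function $\zeta^{-2d-1}(2g_\eta(X)-Y)$ thus differs from $u^\top Qu$ by at most $1/4+1/6<1/2$. The change of coordinates in Lemma 2.2 completes the proof. ∎

*Proof of Theorem 1.4.* Schäffer and Yannakakis [18] proved that it is PLS-complete to find a cut in an integer-weighted graph whose weight cannot be increased by moving one node. Apply Theorem 4.1 to the weighted Laplacian $Q$, for which $u^\top Qu$ is the weight of the cut $u$.

If moving one node improves $u$, then the weight increases by at least $1$, and the corresponding neighbor of $x(u)$ has a larger objective value. The tight constraints of an edge-optimal vertex therefore describe a locally optimal cut. ∎

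## 5. Future research

Theorem 1.1 locates the threshold at $w\approx d^2/m$ when the number $m$ of facets is a fixed integer multiple of $d$. For superlinear $m$, our bounds do not match. A method with exact subproblems never gains from using a working set twice, so $\binom mw$ iterations always suffice for $w<d$. Theorem 1.3 comes within a factor $O(\log^3d)$ of this bound in the exponent.

The lower bounds need $\varepsilon>0$. In the linear case, $w$-runs give a relaxation of the polynomial monotone Hirsch conjecture, and Proposition 1.2 settles it for $w\le d^2/m$. By Theorem 1.1, an argument for substantially larger $w$ has to use more than convexity of the objective.

**Question 5.1.** Is there a constant $\delta>0$ such that every linear program over a simple $d$-polytope with $m$ facets admits, from every vertex, a $\lfloor\delta d\rfloor$-run to an optimum whose number of iterations is polynomial in $m$?

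## References

[1] N. Amenta and G. M. Ziegler, *Deformed products and maximal shadows of polytopes*, Contemp. Math. 223 (1999), 57–90.

[2] E. Bach, Y. Disser, S. Huiberts and N. Mosis, *An unconditional lower bound for the active-set method in almost-linear programming*, arXiv:2507.16648. Preliminary version in SODA 2026.

[3] A. E. Black and L. Xue, *Any proof of polynomial Hirsch must be completely incoherent*, arXiv:2607.11628.

[4] Y. Disser and N. Mosis, *An unconditional lower bound for the active-set method on the hypercube*, IPCO 2025, 213–227.

[5] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani, *The complexity of computing KKT solutions of quadratic programs*, J. ACM 72 (2025), article 31.

[6] B. Gärtner, C. Helbling, Y. Ota and T. Takahashi, *Large shadows from sparse inequalities*, arXiv:1308.2495.

[7] C. Hertrich and G. Loho, *Neural networks and (virtual) extended formulations*, arXiv:2411.03006.

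[8] J. Horn, D. E. Goldberg and K. Deb, *Long path problems*, PPSN III, 1994.

[9] R. Horst and H. Tuy, *Global Optimization: Deterministic Approaches*, 3rd ed., Springer, 1996.

[10] S. M. Johnson, *A new upper bound for error-correcting codes*, IRE Trans. Inform. Theory 8 (1962), 203–207.

[11] A. Kaznatcheev and W. Volgering, *All ascents exponential from valued constraint graphs of pathwidth three*, arXiv:2601.16156.

[12] V. Klee, *A method for constructing circuit codes*, J. ACM 14 (1967), 520–528.

[13] V. Klee and G. J. Minty, *How good is the simplex algorithm?*, Inequalities III, 1972, 159–175.

[14] P. Kolman, M. Koreček and H. R. Tiwary, *Virtual extended formulations from efficient optimization*, arXiv:2612.21167.

[15] A. Kontogiannis, A. Pagourtzis and I. Panageas, *The computational landscape of constrained cubic regularization and quadratic programming*, arXiv:2612.28880.

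[16] K. G. Murty, *Computational complexity of parametric linear programming*, Math. Program. 19 (1980), 213–219.

[17] P. M. Pardalos and S. A. Vavasis, *Quadratic programming with one negative eigenvalue is NP-hard*, J. Global Optim. 1 (1991), 15–22.

[18] A. A. Schäffer and M. Yannakakis, *Simple local search problems that are hard to solve*, SIAM J. Comput. 20 (1991), 56–87.

[19] D. A. Spielman, *Linear-time encodable and decodable error-correcting codes*, IEEE Trans. Inform. Theory 42 (1996), 1723–1731.
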